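\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{A short analysis of the entropic penalty in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding an entropic penalty to a linear program introduces an error that decays exponentially in the penalization parameter.
In 2018, Weed proved this with explicit constants, by way of three lemmas involving the binary entropy function.
We give a proof of his theorem that needs none of them.
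We place the penalized solution on a suitable line segment and use the fact that the derivative of the objective along this segment vanishes; the theorem is then a single chain of inequalities.
One further line improves the bound by a factor of $e$, and the resulting leading constant is optimal.
\end{abstract}

\section{Introduction}
The entropic approach to linear programming goes back to \citet{Fan92}.
It replaces the program
\begin{equation}\tag{LP}\label{eq:lp}
\min_{x \in \cP} \; c^\top x\,, \qquad \cP := \{x : Ax = b,\ x \geq 0\}\,,
\end{equation}
by the strictly convex program
\begin{equation}\tag{Pen}\label{eq:pen}
\min_{x \in \cP} \; c^\top x - \eta^{-1} H(x)\,, \qquad H(x) := -\sum_i x_i \log x_i\,,
\end{equation}
where $\eta > 0$ and $0 \log 0 = 0$.
Since the work of \citet{Cut13}, this has been a standard way to compute optimal transport.
Algorithms for~\eqref{eq:pen} slow down as $\eta$ grows, so one wants to know how large $\eta$ must be for the solution $x^\eta$ of~\eqref{eq:pen} to be nearly optimal for~\eqref{eq:lp}.
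\citet{Wee18} gave an explicit answer.
The purpose of this note is to derive that answer as directly as possible.

\subsection{Prior work}
\citet{ComSan94} proved that $x^\eta$ converges exponentially fast as $\eta \to \infty$.
The main theorem of \citet{Wee18} makes this quantitative: in the notation of Section~\ref{sec:quantities},
\begin{equation}\label{eq:weed}
c^\top x^\eta - \min_{x \in \cP} c^\top x \leq \Delta \exp\Big(-\eta \frac{\Delta}{R_1} + \frac{R_1 + R_H}{R_1}\Big)
\qquad \text{whenever } \eta \geq \frac{R_1 + R_H}{\Delta}\,.
\end{equation}
Weed writes $x^\eta$ as a mixture of an optimal and a suboptimal point and bounds the entropy of the mixture.
One lemma reverses the concavity of $H$, at the price of a term containing the binary entropy $h$ of the mixing weight.
A second, on the monotonicity of $\alpha h(\lambda) + \beta \lambda$, trades the mixing weight for the error.
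The error then appears on both sides of an inequality, which a third lemma, bounding $h(\lambda)/\lambda$, allows him to solve.
This is the simplest earlier proof of~\eqref{eq:weed} known to us.

\citet{MorSakTak23} extend the bound to Bregman regularizers for optimal transport, following the same plan with analogues of these lemmas.
\citet{MulCayMon24} instead view $\eta \mapsto x^\eta$ as a Fisher--Rao gradient flow and apply Gr\"onwall's inequality.
For polytopes inside the probability simplex they obtain an exponent that can be better than Weed's, with a different threshold and an additional factor polynomial in $\eta$; they attribute an earlier analysis with Weed's exponent to \citet{Sua23}.
\citet{MulCay24} use gradient flows, and a Pythagorean theorem, for the analogous question about Markov decision processes.
\citet{KarRioGol25} use Weed's result as an input to their analysis of concave quadratic programs.

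\subsection{Our contribution}
We prove~\eqref{eq:weed} from first principles, with the same hypotheses and constants (Section~\ref{sec:upper}).
The proof differs from Weed's in two ways.
First, we choose the suboptimal point $y$ in the mixture to be suboptimal by \emph{exactly} $\Delta$.
Its weight $\rho$ is then the normalized error itself, so no monotonicity lemma is needed.
Second, we compare $x^\eta$ with $y$ instead of estimating the entropy of the mixture.
By stationarity, the difference of their penalized objectives is a relative entropy, and this is bounded term by term using $y \leq x^\eta/\rho$.
The binary entropy never appears, so the other two lemmas are not needed either.

Several ingredients are borrowed.
The separation of optimal from suboptimal vertices and the normalization of the error by $\Delta$ are Weed's, and his first lemma also rests on the fact that a mixture dominates each of its weighted parts.
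The stationarity identity, which we derive in place, is the Pythagorean identity of \citet{Csi75}.
Bounding a relative entropy by the logarithm of an inverse weight is a familiar step in large deviations and concentration of measure \citep{Csi84,Mar86}.
What we add is the choice of $y$ and the observation that, with this choice, these facts already give the theorem.

The rest of the note records by-products, none of which is needed for~\eqref{eq:weed}.
The bound improves by a factor of $e$, after which its leading constant is optimal (Section~\ref{sec:lower}).
When the optimum is unique, the same segment gives the exponent of \citet{MulCayMon24} without the polynomial factor.
Section~\ref{sec:assignment} specializes the improved bound to the assignment problem.

\subsection{Assumptions}
As in \citet{Wee18}, the set $\cP$ is nonempty and bounded, and $c^\top x$ is not constant on it.
Thus $\cP$ is the convex hull of its vertices, some of which are optimal and some of which are not.
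The solution of~\eqref{eq:lp} need not be unique, $\|x\|_1$ need not be constant on $\cP$, and $\cP$ need not contain a strictly positive point.

\subsection{Quantities of interest}\label{sec:quantities}
\begin{definition}
The \emph{error} of $z \in \cP$ is $g(z) := c^\top z - \min_{x \in \cP} c^\top x$.
The \emph{suboptimality gap} $\Delta$ is the least positive value of $g$ at a vertex of $\cP$.
\end{definition}

\begin{definition}
The \emph{$\ell_1$ radius} and the \emph{entropic radius} of $\cP$ are
\[
R_1 := \max_{z \in \cP} \|z\|_1\,, \qquad R_H := \max_{z \in \cP} H(z) - \min_{z \in \cP} H(z)\,.
\]
\end{definition}

We also write $\Phi := \eta g - H$, so that $x^\eta$ is the minimizer of $\Phi$ on $\cP$.

\section{Upper bound}\label{sec:upper}
We begin with the standard comparison behind the slow rate \citep{FanTsa93,AltWeeRig17,Wee18}, stated for an arbitrary feasible point.

\begin{proposition}[Slow rate]\label{prop:slow}
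Every $y \in \cP$ satisfies $\eta g(y) - R_H \leq \Phi(y) - \Phi(x^\eta)$.
In particular, $g(x^\eta) \leq R_H/\eta$.
\end{proposition}
\begin{proof}
If $x^*$ solves~\eqref{eq:lp}, then $\Phi(x^\eta) \leq \Phi(x^*) = -H(x^*) \leq R_H - H(y)$.
\end{proof}

The slow rate is the case $y = x^\eta$.
The fast rate comes from a point $y$ further from the optimum.

\begin{theorem}[Fast rate; \citealp{Wee18}]\label{thm:main}
If $\eta \geq (R_1 + R_H)/\Delta$, then
\[
g(x^\eta) \leq \Delta \exp\Big(-\eta \frac{\Delta}{R_1} + \frac{R_1 + R_H}{R_1}\Big)\,.
\]
\end{theorem}
\begin{proof}
Put $x := x^\eta$ and $\rho := g(x)/\Delta$.
The slow rate gives $\rho < 1$, and we may assume $\rho > 0$.

Write $x$ as a convex combination of vertices, and group the optimal and the suboptimal ones.
This places $x$ on a segment in $\cP$ that runs from a point $u$ with $g(u) = 0$ to a point where $g \geq \Delta$.
Let $y$ be the point of this segment with $g(y) = \Delta$.
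Since $g$ is affine,
\begin{equation}\label{eq:segment}
x = (1-\rho) u + \rho y\,, \qquad \text{and hence } y_i \leq x_i/\rho \text{ for all } i\,.
\end{equation}
Coordinates with $x_i = 0$ vanish on all of $[u, y]$, and we omit them from the sums below.

The minimum of $\Phi$ on $[u, y]$ is attained at the interior point $x$, so the derivative of $\Phi$ along the segment vanishes there:
\[
\sum_i (\eta c_i + 1 + \log x_i)(y_i - x_i) = 0\,.
\]
Subtracting this from $\Phi(y) - \Phi(x) = \sum_i \big(\eta c_i (y_i - x_i) + y_i \log y_i - x_i \log x_i\big)$ gives the equality in
\begin{equation}\label{eq:chain}
\eta \Delta - R_H
\;\leq\; \Phi(y) - \Phi(x)
\;=\; \sum_i y_i \log \frac{y_i}{x_i} + \|x\|_1 - \|y\|_1
\;\leq\; R_1 \log \frac 1 \rho + R_1\,.
\end{equation}
The first inequality is Proposition~\ref{prop:slow}, and the last follows from~\eqref{eq:segment}.
Thus $\log \rho \leq (R_1 + R_H - \eta \Delta)/R_1$, which is the claim.
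\end{proof}

The last step of~\eqref{eq:chain} discards the term $-\|y\|_1$.
Keeping it saves a factor of $e$.

\begin{corollary}\label{cor:sharp}
If $\eta \geq R_H/\Delta$, then
\[
g(x^\eta) \leq \Delta \exp\Big(\frac{R_H - \eta \Delta}{R_1}\Big)\,,
\]
and the $\ell_1$ distance from $x^\eta$ to the optimal face is at most $2 R_1 \exp\big((R_H - \eta \Delta)/R_1\big)$.
\end{corollary}
\begin{proof}
We keep the notation above.
The slow rate gives $\rho \leq R_H/(\eta \Delta) \leq 1$, and~\eqref{eq:segment} holds as before.
The first claim is immediate if $\rho = 0$, and also if $\rho = 1$, since then $\eta \Delta = R_H$.
For $0 < \rho < 1$ the derivation of~\eqref{eq:chain} is unchanged.
The sum in~\eqref{eq:chain} is at most $\|y\|_1 \log \frac 1 \rho$, and $1 - \rho \leq \log \frac 1 \rho$ gives
\[
\|x\|_1 - \|y\|_1 = (1-\rho)(\|u\|_1 - \|y\|_1) \leq (1-\rho)(R_1 - \|y\|_1) \leq (R_1 - \|y\|_1) \log \frac 1 \rho\,.
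\]
Hence $\eta \Delta - R_H \leq R_1 \log \frac 1 \rho$.
The second claim follows from $\|x - u\|_1 = \rho \|y - u\|_1 \leq 2 R_1 \rho$.
\end{proof}

Since the argument takes place on one segment, the radius $R_1$ can be replaced by the length of that segment.
We measure length in the norm $N(w) := \max\{\|w_+\|_1, \|w_-\|_1\}$, where $w_\pm$ are the positive and negative parts of $w$.
For a difference of probability vectors, this is the total variation distance.

\begin{corollary}\label{cor:slope}
Suppose that~\eqref{eq:lp} has a unique solution $x^*$, and let $\sigma$ be the minimum of $g(v)/N(v - x^*)$ over all vertices $v \neq x^*$.
If $\eta \geq R_H/\Delta$, then
\[
g(x^\eta) \leq \Delta \exp\big(-\sigma(\eta - R_H/\Delta)\big)\,.
\]
\end{corollary}
\begin{proof}
As in Corollary~\ref{cor:sharp}, we may assume $0 < \rho < 1$.
Here $u = x^*$.
Put $w := y - u$ and $\varphi(t) := \Phi(u + t w)$.
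The inequality $\sigma N(z - u) \leq g(z)$ holds at every vertex $z$, hence on $\cP$ by convexity, so $N(w) \leq \Delta/\sigma$.
For $0 < t < 1$, the coordinate $u_i + t w_i = y_i - (1-t) w_i$ is at least $t w_i$ when $w_i > 0$, and at least $(1-t)|w_i|$ when $w_i < 0$.
Therefore
\[
\varphi''(t) = \sum_{i : w_i \neq 0} \frac{w_i^2}{u_i + t w_i} \leq \frac{\|w_+\|_1}{t} + \frac{\|w_-\|_1}{1-t} \leq \frac{\Delta}{\sigma\, t (1-t)}\,.
\]
Since $\varphi'(\rho) = 0$, Proposition~\ref{prop:slow} and Taylor's formula give
\[
\eta \Delta - R_H \leq \varphi(1) - \varphi(\rho) = \lim_{s \uparrow 1} \int_\rho^s (s - t) \varphi''(t) \, dt \leq \frac{\Delta}{\sigma} \log \frac 1 \rho\,. \qedhere
\]
\end{proof}

We always have $\sigma \geq \Delta/R_1$.
For polytopes inside the probability simplex, $\sigma$ is the exponent of \citet[Corollary~3.3]{MulCayMon24}: they minimize over the neighbors of $x^*$ only, which gives the same value by their Lemma~3.9.

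\section{Lower bound}\label{sec:lower}
Weed showed that~\eqref{eq:weed} is tight up to a constant factor on a rescaled simplex.
His example also shows that no further constant factor can be saved in Corollary~\ref{cor:sharp}.
Let $\alpha, \beta > 0$ and $d \geq 2$, and take
\[
\cP = \Big\{x \in \RR^d : x \geq 0,\ \sum_i x_i = \beta\Big\}\,, \qquad c = (0, \alpha, \dots, \alpha)\,.
\]
Then $\Delta = \alpha \beta$, $R_1 = \beta$, and $R_H = \beta \log d$.

\begin{proposition}
For this program,
\[
\lim_{\eta \to \infty} \frac{g(x^\eta)}{\Delta \exp\big((R_H - \eta \Delta)/R_1\big)} = 1 - \frac 1 d\,.
\]
Consequently, the bound on $g(x^\eta)$ in Corollary~\ref{cor:sharp} becomes false if it is multiplied by any absolute constant less than $1$.
\end{proposition}
\begin{proof}
At the feasible point with coordinates proportional to $e^{-\eta c_i}$, the gradient of $\Phi$ is a multiple of the all-ones vector.
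By convexity, this point is $x^\eta$.
Hence
\[
g(x^\eta) = \Delta \, \frac{(d-1) e^{-\eta \alpha}}{1 + (d-1) e^{-\eta \alpha}}\,,
\]
while the denominator in the statement is $\Delta \, d \, e^{-\eta \alpha}$.
This gives the limit, and the last claim follows by taking $d$ large.
\end{proof}

\section{Entropic penalization for the assignment problem}\label{sec:assignment}
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp} use only that $g \geq \Delta$ at every suboptimal vertex.
They therefore remain valid when $\Delta$ is replaced by any smaller positive number, which is convenient for integral problems.

\begin{proposition}
Let $\cP$ be the set of $n \times n$ doubly stochastic matrices, and let the costs be integers.
If $0 < \ep \leq 1$ and $\eta \geq n \log(n/\ep)$, then $g(x^\eta) \leq \ep$.
\end{proposition}
\begin{proof}
By the Birkhoff--von Neumann theorem, the vertices of $\cP$ are the permutation matrices, so $\Delta \geq 1$.
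Each row of a feasible matrix has mass $1$ and entropy between $0$ and $\log n$, with the extremes attained by permutation matrices and by the constant matrix.
Thus $R_1 = n$ and $R_H = n \log n$.
Corollary~\ref{cor:sharp}, with $1$ in place of $\Delta$, gives $g(x^\eta) \leq n e^{-\eta/n} \leq \ep$.
\end{proof}

The corresponding threshold in \citet{Wee18} is $n \log(n/\ep) + n$.
He also shows that $\eta$ of order $n$ is necessary in the worst case, so at most a logarithmic factor remains to be gained.

\section{Conclusions}
The slow and the fast rate are one inequality, Proposition~\ref{prop:slow}, applied at two different points.
At $x^\eta$ its right side is zero.
At a point $y$ that has error $\Delta$ and carries weight $\rho$ in $x^\eta$, its right side is at most $R_1 \log(1/\rho)$, which forces $\rho$ to be exponentially small.
The polyhedral structure of the feasible set is used only to find such a point.

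\end{document}
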